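# Efficient Sequence Prediction for Synchronous Zipline Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zipline program computes each symbol of a word from the digits of its index, in a base that may change from one state to the next. Kosoy showed that a word of length $n$ with a synchronous zipline program of size $m$ can be predicted with $O(m\log n)$ mistakes. She obtained small memory only for layered programs with a fixed set of arities, and asked whether this trade-off between efficiency and expressivity is unavoidable. We show that it is not, if the predictor may toss coins. Our predictor makes at most $28m\log(2n)$ mistakes, with memory and worst-case time per symbol polynomial in $m$ and $\log n$. With probability at least $0.99$, one sequence of coin tosses works for all words at once. For bounded arities we give a deterministic predictor that is efficient in Kosoy's exact sense for all zipline programs, layered or not. This covers every mix-automatic sequence. For unbounded arities, our deterministic time and memory bounds carry an extra factor $n^{o(1)}$.

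## 1 Introduction

Kosoy's theory of stringological sequence prediction [Kos26a, Kos26b, Kos26c] looks for complexity measures under which simple sequences can be predicted with few mistakes, little memory and little time. One such measure is the size of the smallest synchronous zipline program for a word. A predictor with few mistakes is known for it, but that predictor has no useful memory bound. Small memory is known when the program is layered and its arities come from a fixed set. Whether this loss of expressivity is necessary is posed as an open problem in [Kos26c, section 1.2]. The loss can be exponential: section 7.1 gives words with synchronous programs of size $O(\log n)$ whose layered programs all have size $\Omega(n^{1/4})$.

We remove both restrictions by learning copying rules instead of a program. In section 3 we show that a synchronous program of size $m$ yields at most $m$ rules of the form "at positions congruent to $r$ modulo $d$, repeat the symbol seen $\lambda$ steps ago," with $\lambda\le d$. Such a rule has to remember only one symbol at a time. Our notation is collected in section 7.2.

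In sections 4.1 and 4.2 we define a weighted vote among all such rules and bound its mistakes. There are far too many rules to store. However, a rule that applies at two mistakes a distance $g$ apart has a modulus dividing $g$, and there are only $O(g\log(2g))$ of these rules. We let them abstain for $g/2$ rounds while a small sample of them is computed in the background. Section 4.3 turns this into our main result, Theorem 3.

In section 4.4 we compute the vote exactly, without randomness. This is efficient for bounded arities and costs a factor $n^{o(1)}$ in general. We have not removed both that factor and the randomness at the same time, and we return to this question at the end.

## 2 Background

### 2.1 Learning automata and combining experts

Predicting a word whose symbols are computed from their indices by an automaton amounts to learning the automaton from examples presented in order. Porat and Feldman [PF91] studied that learning problem. Kosoy gave mistake and memory bounds for a fixed base, in both reading directions [Kos26a, Kos26b]. Allowing the base to depend on the state gives the mix-automatic sequences of Endrullis, Grabmayer and Hendriks [EGH13]. Such a sequence belongs to a finite family of sequences, each of which is an interleaving of members of the family.

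Our vote uses experts that may abstain, as in [Blu97, FSSW97], with weights that are doubled or set to zero, as in Littlestone's Winnow [Lit88]. Kosoy's predictor for arithmetic repetitions [Kos26b], based on methods of [Jos+26], is the closest earlier use of online learning on copying rules.

We also use four standard tools:

- replacing a weighted vote by a small sample [LY94];
- fixing one random string for all inputs by a union bound [Adl78];
- the method of conditional expectations [Rag88];
- rebuilding dyadic blocks in the background [BS80, OvL81].

Our contribution is the abstention schedule, together with ways of computing the vote without storing either the experts or the input.

### 2.2 Kosoy's theory of prediction

Fix a finite alphabet $\Sigma$. Logarithms are to base 2, $[n]=\{0,\dots,n-1\}$, and $x[s:t]=x[s]\cdots x[t-1]$.

A predictor keeps a binary string as its state. In round $t$ it guesses $x[t]$ from the state, is shown $x[t]$, and updates the state. We call it *efficient* for a complexity measure $C$ if it meets Kosoy's criteria of statistical and computational efficiency. That is, on every word $x$ of length $n$:

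- it makes at most $(C(x)+1)\operatorname{poly}(\log n)$ mistakes;
- its state has at most $\operatorname{poly}(C(x),\log n)$ bits;
- each guess and each update takes time polynomial in the length of the state.

Predictors in her definition are deterministic.

A *zipline program* is a finite acyclic graph with one source $q_0$, whose sinks are symbols of $\Sigma$. Every other vertex $q$ has an ordered list of $k(q)\ge2$ children, possibly with repetitions. We call $k(q)$ its *arity*, and the *size* of the program is the sum of the arities. The value of a sink is its symbol. The value $\operatorname{val}(q)$ of any other vertex is the zip of the values of its children, where
$$\operatorname{zip}(z_0,\dots,z_{k-1})[i]=z_{i\bmod k}[\lfloor i/k\rfloor]$$
and the word stops just before the first $i$ for which the right side is undefined. The program *describes* $x$ if $x$ is a prefix of $\operatorname{val}(q_0)$.

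The *modulus* of a path from $q_0$ is the product of the arities of the vertices it leaves. A program is *synchronous* if all paths to any given non-sink have the same modulus. It is *layered* if all paths to any given non-sink have the same length and non-sinks of equal depth have equal arity. Let $\operatorname{sZLC}(x)$ be the least size of a synchronous program describing $x$. Let $\operatorname{ZLC}_K(x)$ be the least size of any program describing $x$ with arities at most $K$.

Two earlier results are closest to ours.

- There is a predictor with $O(\operatorname{sZLC}(x)\log n)$ mistakes whose time and memory are polynomial in $n$ [Kos26b, Proposition 4.9 and Theorem 4.11].
- For each fixed finite set $R$ of arities, there is an efficient predictor for layered programs with arities in $R$ [Kos26c, Theorem 17]. Its state is quasilinear in the width of the program and exponential in $|R|$.

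## 3 Definitions

A *rule* is a triple of integers $e=(d,r,\lambda)$ with $0\le r<d$ and $1\le\lambda\le d$. We call $d$ its *modulus*, $\lambda$ its *lag*, and $\{t\ge0:t\equiv r\pmod d\}$ its *class*. The rule is *valid* for $x$ if
$$x[t]=x[t-\lambda]\quad\text{for all } t \text{ in its class with } d\le t<|x|.$$
Nothing is required at the first position of the class.

A *cover* of $x$ is a set of valid rules whose classes together contain $[|x|]$. The *copy complexity* $\operatorname{CC}(x)$ is the least size of a cover. We write $\operatorname{CC}_K(x)$ when the moduli must be $K$-smooth, meaning that they have no prime factor above $K$. Clearly $\operatorname{CC}\le\operatorname{CC}_K$.

We need two simple facts. First, neither measure increases when we pass to a factor of $x$. Indeed, replacing each $(d,r,\lambda)$ by $(d,(r-s)\bmod d,\lambda)$ turns a cover of $x$ into a cover of $x[s:t]$.

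Second, few words have small covers. For a word of length $n$, a rule with $d>n$ can be replaced by $(n,r,1)$ if $r<n$, and dropped otherwise. So we may assume that all moduli are at most $n$. The word is determined by $n$, the cover, and the first symbol of each class, since every other symbol is a copy of an earlier one. Therefore, for integers $B\ge1$,
$$\#\{y:\ 1\le|y|\le2^B,\ \operatorname{CC}(y)\le B\}\ \le\ 2^B\,(|\Sigma|\,2^{3B})^B=2^{O(B^2)}.\tag{1}$$

To connect covers with programs, give each path from $q_0$ a *residue*. The empty path has modulus 1 and residue 0. If a path to $q$ has modulus $d$ and residue $r$, then its extension to child $j\in[k(q)]$ has modulus $dk(q)$ and residue $r+jd$.

Suppose the program describes a word $x$ of length $n$. Induction along a path to $q$ with modulus $d$ and residue $r$, using the definition of zip, gives for all $\ell\ge 0$
$$r+d\ell<n\quad\Longrightarrow\quad \ell<|\operatorname{val}(q)|\ \text{ and }\ x[r+d\ell]=\operatorname{val}(q)[\ell].\tag{2}$$

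The following theorem refines [Kos26b, Proposition 4.9]. Representing a vertex by its least residue is an idea from that paper. What we need in addition is that lags do not exceed moduli.

**Theorem 1.** *Let $x$ have length $n\ge2$ and be described by a program of size $m$ with arities at most $K$. Then $\operatorname{CC}_K(x)\le m(1+\log n)^K$. If the program is synchronous, then $\operatorname{CC}_K(x)\le m$. In particular, $\operatorname{CC}(x)\le\operatorname{sZLC}(x)$.*

Proof: Consider the pairs $(q,d)$ such that $q$ is a non-sink reached by a path of modulus $d<n$. Let $\rho(q,d)$ be the least residue of such a path. For each pair and each $j\in[k(q)]$, let $q'$ be child $j$ of $q$, and put $d'=dk(q)$ and $r'=\rho(q,d)+jd$. There are three cases.

1. If $q'$ is a sink or $d'\ge n$, add the rule $(d',r',1)$. Its class has no element $t$ with $d'\le t<n$ (for a sink, this follows from (2)). So it is valid.
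2. Otherwise, if $r'>\rho(q',d')$, add the rule $(d',r',r'-\rho(q',d'))$. It is valid by (2), applied to two paths to $q'$ of modulus $d'$.
3. Otherwise $r'=\rho(q',d')$, and we add nothing.

Let $t<n$. We have $t\equiv\rho(q_0,1)\pmod 1$. Whenever $t\equiv\rho(q,d)\pmod d$, some $j$ gives $t\equiv r'\pmod{d'}$. Then either an added rule covers $t$, or we are in case 3 and can continue from $(q',d')$. The modulus grows at each step, so $t$ is eventually covered.

All the moduli are $K$-smooth. A vertex occurs in at most one pair if the program is synchronous. In general it occurs in at most $(1+\log n)^K$ pairs, since this bounds the number of $K$-smooth integers below $n$. ∎

## 4 Effectiveness of Periodic Copy Prediction

### 4.1 The PCV

We now define the Periodic Copy Vote (PCV). Fix a word $y$ and a set $T\subseteq[|y|]$, which in a run of the predictor will be the set of mistakes. The voters are either all rules, or all rules with $K$-smooth modulus.

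Suppose a class contains at least two elements of $T\cap[t]$. Let $u$ be the largest of them, and let $g$ be the smallest distance between two of them. We call $(u,g)$ the *tag* of the class at time $t$. A rule is *awake* at $t$ if its class contains $t$, the class has a tag $(u,g)$ at time $t$, and
$$t-u>g/2.$$
This depends only on the class, and it implies $t\ge d$.

A rule of modulus $d$ starts with weight $w_0(e)=16^{-\lceil\log d\rceil}$. There are $d^2$ such rules, so the total initial weight is at most $\sum_d d^{-2}<2$. If $t\in T$ and $e=(d,r,\lambda)$ is awake at $t$, we set
$$w_{t+1}(e)=\begin{cases}2w_t(e)&\text{if }y[t-\lambda]=y[t],\\0&\text{otherwise.}\end{cases}$$
In all other cases $w_{t+1}(e)=w_t(e)$. The vote for a symbol $a$ is
$$V_t(a)=\sum_{e\text{ awake at }t,\ \ y[t-\lambda]=a}w_t(e).$$
It depends only on $y[0:t]$ and $T\cap[t]$.

A predictor *follows the PCV* in round $t$ if, with $T$ its own set of mistakes, its guess $\hat a$ satisfies
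$$V_t(\hat a)\ge\max_aV_t(a)-1.$$
The slack of 1 leaves room for sampling error.

### 4.2 PCV Performance Bounds

At a mistake, the total weight changes by
$$V_t(y[t])-\sum_{a\ne y[t]}V_t(a)\ \le\ V_t(y[t])-V_t(\hat a).$$
So if the predictor has followed the PCV in all rounds before $t$, then
$$\sum_ew_t(e)\le2+|T\cap[t]|.\tag{3}$$

**Theorem 2.** *Let $|y|\le n$, where $n\ge2$, and suppose that $m$ of the voters form a cover of $y$. A predictor that follows the PCV in every round makes at most $7m\log(2n)$ mistakes on $y$.*

Proof: Fix a rule $e$ of the cover, of modulus $d$. We count the mistakes in its class. If $d\ge n$ there is at most one, so assume $d<n$.

Since $e$ is valid, its weight doubles at every mistake at which it is awake. The weight starts above $(2n)^{-4}$, and by (3) it never exceeds $n+2\le2n$. So there are at most $5\log(2n)$ such mistakes.

Now consider a mistake $t$ in the class at which $e$ is not awake, other than the first two mistakes in the class. Then $t-u\le g/2$, so the second entry of the tag is at least halved. That entry starts below $n$, never increases, and is always at least 1. So there are at most $\log n$ such mistakes.

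The class therefore contains at most $5\log(2n)+\log n+2\le7\log(2n)$ mistakes. Every mistake lies in one of the $m$ classes. ∎

Our predictors do not know $m$ or $n$, so they work in *epochs* with budgets $B=2,4,8,\dots$. Each epoch starts afresh and treats the symbols it reads as a new word $y$, indexed from 0. It ends after $B$ mistakes, after $2^B$ symbols, or when a subroutine reports failure. We store $B$ in unary, so time polynomial in $B$ is polynomial in the length of the state.

Let the whole input $x$ have length $n\ge2$ and a cover of size at most $m$. Let $B^*$ be the least power of two exceeding $7m\log(2n)$. Suppose that in epoch $B^*$ the moduli of this cover are allowed, the predictor follows the PCV, and no failure is reported. The word read in that epoch is a factor of $x$, so Theorem 2 gives fewer than $B^*$ mistakes there. Also $2^{B^*}>n$. Hence no later epoch begins, and
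$$B\le B^*\le14m\log(2n)\ \text{ throughout},\qquad \text{total mistakes}<2B^*\le28m\log(2n).\tag{4}$$

It remains to follow the PCV using memory and time per round polynomial in $B$.

### 4.3 Computing the PCV by Sampling

Let all rules vote, and fix an epoch with budget $B$. For $u\in T$, the *batch* $E_{u,g}$ is the set of rules whose class has tag $(u,g)$ at time $u+1$. It is empty unless $g$ is the distance between two elements of $T\cap[u+1]$, so there are at most $B^3$ batches to consider. Every rule in $E_{u,g}$ has $d\mid g$ and $r=u\bmod d$. Therefore
$$|E_{u,g}|\le\sum_{d\mid g}d=g\sum_{j\mid g}\frac1j\le g(1+\ln g).\tag{5}$$

For $t>u$ and $e=(d,r,\lambda)\in E_{u,g}$, let $\chi_{u,t,a}(e)=1$ if all of the following hold, and let it be 0 otherwise:

- the class of $e$ contains $t$;
- the class contains no element of $T$ strictly between $u$ and $t$;
- $y[t-\lambda]=a$.

A rule keeps its tag and its weight until the next element of $T$ in its class. Grouping the awake rules by tag gives
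$$V_t(a)=\sum_{(u,g):\ t-u>g/2}\ \ \sum_{e\in E_{u,g}}w_{u+1}(e)\,\chi_{u,t,a}(e).\tag{6}$$

We estimate each inner sum by sampling. At the start of the epoch we draw and store a *seed*. It consists of $N=cB^6$ independent numbers $\xi_1,\dots,\xi_N$, each uniform on the multiples of $2^{-5B}$ in $[0,1)$. Here $c$ is an integer depending only on $\Sigma$.

Let $Z_{u,g}=\sum_{e\in E_{u,g}}w_{u+1}(e)$, and ignore batches with $Z_{u,g}=0$. Order the rules of a batch by increasing modulus and then by decreasing lag. Cut $[0,1)$ into consecutive half-open intervals of lengths $w_{u+1}(e)/Z_{u,g}$, and let $e_i^{u,g}$ be the rule whose interval contains $\xi_i$. The predictor guesses a symbol maximizing
$$\widehat V_t(a)=\sum_{(u,g):\ t-u>g/2}\frac{Z_{u,g}}N\sum_{i=1}^N\chi_{u,t,a}(e_i^{u,g}),\tag{7}$$
with ties broken by a fixed order on $\Sigma$.

**Theorem 3.** *This predictor can be implemented so that, with probability at least $0.99$ over its seeds, the following holds simultaneously for all words $x$ of all lengths $n\ge2$. With $m=\operatorname{CC}(x)\le\operatorname{sZLC}(x)$, it makes at most $28m\log(2n)$ mistakes, and its memory and its time in every round are at most $\operatorname{poly}(m,\log n)$.*

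Proof: We first show that the estimates are accurate, and then that they can be computed in time.

*Accuracy.* Put $\varepsilon=1/(4B^2)$. Call the seed *good* if
$$\left|\frac1N\sum_{i=1}^N\chi_{u,t,a}(e_i^{u,g})-\frac1{Z_{u,g}}\sum_{e\in E_{u,g}}w_{u+1}(e)\chi_{u,t,a}(e)\right|\le\varepsilon\tag{8}$$
for every word $y$ counted in (1), every $T\subseteq[|y|]$ with $|T|\le B$, every batch of positive weight, every $t$ with $u<t<|y|$, and every $a\in\Sigma$. Since we quantify over all $T$, it will not matter that the actual mistakes depend on the seed.

Fix $y,T,u,g,t,a$. The $N$ terms of the first sum are independent and identically distributed. The probability of each interval differs from its length by at most $2^{-5B}$, and there are at most $g^2\le2^{2B}$ intervals. So the mean of a term is within $2^{-3B}\le\varepsilon/2$ of the second expression in (8). By Hoeffding's inequality, (8) fails with probability at most $2\exp(-N\varepsilon^2/2)=2\exp(-cB^2/32)$.

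By (1) there are $2^{O(B^2)}$ choices of $y$. There are at most $(2^B+1)^B$ choices of $T$ and $2^{3B}|\Sigma|$ choices of the rest. For large enough $c$, the seed is therefore good with probability at least $1-16^{-B}$. Summing over $B=2,4,8,\dots$, all seeds are good with probability at least $0.99$.

Suppose the seed is good and the word read in the epoch has $\operatorname{CC}(y)\le B$. We show by induction on $t$ that the predictor follows the PCV. If it has done so before round $t$, then by (3) the total weight has been at most $B+2\le2B$ up to time $t$. Batches with the same $u$ are disjoint, so the numbers $Z_{u,g}$ in (7) sum to at most $2B^2$. Now (6) and (8) give $|\widehat V_t(a)-V_t(a)|\le1/2$ for every $a$. Hence the predictor follows the PCV in round $t$.

*The foreground.* We divide the computation into a foreground, which evaluates (7), and background jobs, which prepare the samples. The sample of batch $(u,g)$ is *delivered* to the foreground, together with $u$, $g$ and $Z_{u,g}$, at the start of round $u+\lfloor g/2\rfloor+1$. This is the first round in which it appears in (7).

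The foreground stores the time, the mistakes so far, and the delivered samples. Each sampled rule $(d,r,\lambda)$ comes with a *register* holding one symbol. At time $t$ the register holds $y[s]$ for the latest $s$ with $u\le s<t$ and $s\equiv r-\lambda\pmod d$, if there is one. If $t>u$ lies in the class, this $s$ is $t-\lambda$, because $1\le\lambda\le d\le t-u$.

So the foreground can evaluate (7) and update its registers without consulting the past. The weight of a rule in a batch is an integer multiple of $2^{-4B}$ and is at most $2^B$, so all arithmetic is exact on numbers with $O(B)$ bits. The foreground has size $\operatorname{poly}(B)$ and takes time $\operatorname{poly}(B)$ per round.

*Replaying the past.* We keep a journal of every mistake, with the correct symbol, and of every delivery, with its time and contents. It has at most $B+B^3$ entries. The *checkpoint* at time $s$ is a copy of the foreground just before the deliveries of round $s$.

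From this checkpoint and the journal we can reproduce $y[s],y[s+1],\dots$, up to the present, in time $\operatorname{poly}(B)$ per symbol. We run the copy, take its deliveries from the journal, and feed it its own guess unless the journal records a mistake. A replay runs no background jobs, so it never starts another replay.

For each $h=0,\dots,B$ we keep the checkpoints at the two most recent multiples of $2^h$. At each mistake $v$ we save all current checkpoints, including the one at $v$, for the rest of the epoch. Let $1\le d\le v$ and $h=\lceil\log d\rceil$. One saved checkpoint is at
$$s=\max\{0,\ 2^h(\lfloor v/2^h\rfloor-1)\},$$
and $v-4d<s\le v-d$. Thus, at any later time, we can read $y[v-d:v]$ from left to right in time $d\cdot\operatorname{poly}(B)$ and space $\operatorname{poly}(B)$.

*The jobs.* At a mistake $u$ we start one job for each distance $g$ between two mistakes made so far. Its first stage enumerates $E_{u,g}$ with its weights.

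For $d=1,\dots,g$, the job checks from the list of mistakes whether the class of $u$ modulo $d$ has tag $(u,g)$ at time $u+1$. If so, it finds the mistakes $v\le u$ at which this class was awake, and replays all the words $y[v-d:v]$ side by side. This presents the symbols $y[v-\lambda]$ for $\lambda=d,d-1,\dots,1$. Comparing them with the symbols $y[v]$ in the journal gives $w_{u+1}(d,u\bmod d,\lambda)$.

One enumeration computes $Z_{u,g}$. A second compares the partial sums with the numbers $\xi_iZ_{u,g}$ and picks out the sample. By (5) and $g<2^B$, this stage uses space $\operatorname{poly}(B)$ and at most $g\,p(B)$ steps, for a fixed polynomial $p$.

The second stage replays the input from position $u$ and fills the registers of the sampled rules.

Let $k=\lfloor g/2\rfloor+1$. The job has the $k$ updates of rounds $u,\dots,u+k-1$ in which to finish, and its second stage must read the $k$ symbols of those rounds. In each update we run $4p(B)$ steps of the first stage, if it is unfinished. If it is then finished, we let the second stage read two symbols, or as many as are available.

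The first stage ends by update number $\lceil g/4\rceil\le\lceil k/2\rceil$. So the second stage runs in at least $\lfloor k/2\rfloor+1$ updates, which is enough for $k$ symbols. If it ever runs out of available symbols, it has reached the present and keeps up from then on. In either case the delivery is ready on time.

There are at most $B^3$ jobs. An epoch therefore uses memory and time per round $\operatorname{poly}(B)$, whatever the input and the seed. When all seeds are good, (4) applies with $m=\operatorname{CC}(x)$, and the theorem follows. ∎

The guarantee holds even for a word chosen with knowledge of the seeds. Moreover, by the Borel–Cantelli lemma, with probability one all seeds from some budget $B_0$ onward are good. The same argument then applies with $\max(B_0,B^*)$ in place of $B^*$. So for almost every fixed sequence of coin tosses, the predictor meets all three efficiency requirements for $\operatorname{sZLC}$.

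### 4.4 Computing the PCV Exactly

Now let only the rules with $K$-smooth modulus vote. We consider two cases: $K$ is a constant, or $K=B$ in the epoch with budget $B$.

Let $\tau(W)$ be a nondecreasing, easily computed upper bound on the number of $K$-smooth divisors of any integer between 1 and $W$. For constant $K$ we take $\tau(W)=(1+\lceil\log W\rceil)^K$. For $K=B$, the classical bound on the divisor function [HW08, Theorem 317] allows $\tau(W)=W^{O(1/\log\log W)}$. In both cases, for $W\le2^B$, trial division by the integers up to $K$ lets us list these divisors in time $\operatorname{poly}(B,\tau(W))$.

Without a sampled foreground we need another way to replay the past. A *generator* for a word $z$ consists of its length, a list of positions with their symbols, and a list of classes, each with a multiset of lags called its *committee*. The lags are at most the modulus of the class, and the first position of each class is listed. At an unlisted position $t$, the generator takes the first of its classes containing $t$ and outputs the majority of $z[t-\lambda]$ over the committee. We require that this is defined and equals $z[t]$.

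With one register for each lag, a generator produces $z$ from left to right, in space and time per symbol polynomial in its size. Its running configuration can be saved and resumed.

**Theorem 4.** *Let $z$ have length $W\le2^B$, and let it be given as the concatenation of two generators of total size $S$. A deterministic algorithm, running in time $W\operatorname{poly}(B,\tau(W),S)$ and space $\operatorname{poly}(B,\tau(W),S)$, either reports failure or outputs a generator for $z$ of size $\operatorname{poly}(B,\tau(W))$. This size bound does not depend on $S$. The algorithm does not fail if $\operatorname{CC}_K(z)\le B$.*

Proof: We first describe a test for a class of modulus $d$ that has at least two elements in $[W]$. Call its elements $t$ with $d\le t<W$ *rows*, and call $z[t-d:t]$ the *window* of row $t$. Distinct rows have disjoint windows. A lag $\lambda$ is *wrong* at $t$ if $z[t-\lambda]\ne z[t]$.

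We maintain a set $J$ of rows, initially empty. For each $v\in J$ we save $z[v]$ and a configuration from which its window can be read. Let $A\subseteq\{1,\dots,d\}$ be the set of lags that are wrong at no row of $J$. We do not store $A$. In a pass over $z$ we read each window side by side with the windows of $J$, and this tells us, lag by lag, whether $\lambda\in A$. A pass takes $O((|J|+1)W)$ generator steps. By keeping one count for each symbol, it finds how many lags of $A$ are wrong at each row.

As long as there is a row at which more than a quarter of $A$ is wrong, we add one such row to $J$. This happens $O(B)$ times. If $A$ becomes empty we reject the class. A valid lag never leaves $A$, so a class that has one is not rejected.

Otherwise we accept the class and choose a committee of $5B$ lags, one at a time. Let $f_t$ be the number of lags chosen so far that are wrong at row $t$, and put $\Phi=\sum_t3^{f_t}$. Let $\Phi(\lambda)$ be the value after adding $\lambda$. At most a quarter of $A$ is wrong at any row, so the average of $\Phi(\lambda)$ over $A$ is at most $\frac32\Phi$.

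For an interval $I$ of lags, one pass computes $|A\cap I|$ and
$$\sum_{\lambda\in A\cap I}\Phi(\lambda)=\sum_t3^{f_t}\bigl(|A\cap I|+2\,\#\{\lambda\in A\cap I\text{ wrong at }t\}\bigr).$$
Starting from all lags, we bisect $I$, each time keeping a half that meets $A$ and has no larger average. After at most $B$ bisections we have a lag with $\Phi(\lambda)\le\frac32\Phi$. When the committee is complete, every row satisfies
$$3^{f_t}\le2^B(3/2)^{5B}<3^{5B/2},$$
because $2(3/2)^5<3^{5/2}$. So a strict majority of the committee is right at every row.

We build the generator in iterations. If at most $B$ positions of $[W]$ lie outside the accepted classes, we list them and the first position of each accepted class, read off their symbols, and stop. Otherwise we take the first $B+1$ such positions. For each pair of them and each $K$-smooth divisor $d$ of their distance, we test the class modulo $d$ containing the pair. We report failure if we cannot stop after $B$ iterations.

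Suppose $z$ has a cover of size at most $B$ with $K$-smooth moduli. In each iteration, two of the $B+1$ positions lie in the same class of this cover. That class had not been accepted before, and now it is. So $B$ iterations suffice.

In all cases at most $B(B+1)^2\tau(W)$ classes are tested, each with $O(B^2)$ passes. This gives the bounds on time, space and size. ∎

Theorem 4 lets us build a *recorder*. It reads up to $2^B$ symbols, one per round, and always holds a short list of generators whose concatenation is what it has read.

Call the intervals $[i2^h,(i+1)2^h)$ the blocks of level $h$. A block of level 0 is listed as soon as it arrives. A block of level $h\ge1$ with right end $b$ is compressed by Theorem 4 while the number of symbols read goes from $b+2^{h-1}$ to $b+2^h$. Both of its halves are finished when this work begins, and the result replaces them in the list.

At most one block per level is being compressed at any time, and its work is spread over $2^{h-1}$ rounds. After $s$ symbols, a listed block of level $h$ has an unfinished parent, so its right end lies in $(s-3\cdot2^h,s]$. Hence the list has at most three blocks per level. Generator sizes do not compound from level to level, since the size bound in Theorem 4 does not depend on $S$.

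So on at most $n$ symbols the recorder uses memory and time per round $\operatorname{poly}(B,\tau(n))$, and its list can be played back at the same rate. It does not fail on any factor of a word $y$ with $\operatorname{CC}_K(y)\le B$.

**Theorem 5.** *There are deterministic predictors with the following guarantees on every word $x$ of length $n\ge2$.*

*(a) For each fixed $K\ge2$, with $m=\operatorname{CC}_K(x)$, there are at most $28m\log(2n)$ mistakes, and the memory and the time per round are $\operatorname{poly}(m,\log n)$. In particular, this predictor is efficient for $\operatorname{ZLC}_K$.*

*(b) With $m=\operatorname{sZLC}(x)$, there are at most $28m\log(2n)$ mistakes, and the memory and the time per round are $\operatorname{poly}(m)\cdot n^{O(1/\log\log n)}$.*

Proof: In each epoch we compute $V_t$ exactly and guess a symbol maximizing it. We *track* a class with $K$-smooth modulus from the round of its second mistake onward. Its modulus divides the distance between two mistakes, so at most $B^2\tau(n)$ classes are tracked, and we can list the new ones at each mistake. An untracked class is never awake.

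Consider a tracked class of modulus $d$ and residue $r$. At each of its elements $t$, beginning with its second mistake, we start a new recorder on $y[t:t+d]$. If $t+d$ turns out to be a mistake, we save the recorder's list and the symbol $y[t+d]$. Otherwise we discard the list. Thus we have saved $y[v-d:v]$ for every mistake $v$ at which the class was awake.

In the updates of rounds $t,\dots,t+d-1$, we play these saved words side by side with the input. When $y[t+d-\lambda]$ arrives, they present the symbols $y[v-\lambda]$, which determine $w_{t+1}(d,r,\lambda)$. This equals $w_{t+d}(d,r,\lambda)$, since the class has no element between $t$ and $t+d$. We add this weight to a tally for the symbol that just arrived. If the class is awake at $t+d$, the tallies are then its exact contribution to $V_{t+d}$.

All of this takes memory and time per round $\operatorname{poly}(B,\tau(n))$. No recorder fails if the word read in the epoch has $\operatorname{CC}_K(y)\le B$.

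For (a), apply (4) with $m=\operatorname{CC}_K(x)$. Efficiency for $\operatorname{ZLC}_K$ follows from Theorem 1.

For (b), take $K=B$. A synchronous program of size $m$ has arities at most $m\le B^*$, so Theorem 1 gives $\operatorname{CC}_{B^*}(x)\le m$. Again (4) applies. ∎

A mix-automatic sequence is given by finitely many zip equations. Unrolling them to depth $\lceil\log n\rceil$ describes its first $n$ symbols by a program of size $O(\log n)$ with the same arities. So Theorem 5(a) predicts every mix-automatic sequence with polylogarithmic mistakes, memory and time per symbol, given only a bound on its bases.

## 5 Conclusion

The mistake bound $O(m\log n)$ for synchronous zipline programs can be achieved with memory and time per symbol polynomial in $m$ and $\log n$. Neither layering nor a fixed set of arities is needed. The only departure from Kosoy's model is a random string, which is independent of the data and can be fixed once for all words. Her trade-off is therefore avoidable for randomized predictors, and for deterministic predictors with advice.

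Within her model exactly as stated, we have removed layering, and synchrony as well, whenever the arities are bounded. For synchronous programs with arbitrary arities, we have reduced the deterministic memory bound from $\operatorname{poly}(n)$ to $\operatorname{poly}(m)\,n^{o(1)}$. This last bound does not meet her definition of efficiency.

## 6 Future Work

The main remaining question is whether Theorem 3 holds without randomness. It would suffice to construct, in time $\operatorname{poly}(B)$, a seed that is good in the sense of (8).

We have not tried to optimize our polynomials. The layered predictor of [Kos26c] has a state that is quasilinear in the complexity, and it would be interesting to match this for synchronous programs.

Finally, our method does not give an efficient predictor for programs that are neither synchronous nor of bounded arity. There a vertex can be reached with very many different moduli, and a copy between two of them cannot be carried out with one register.

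## 7 Appendix

### 7.1 Bounds on Layered Programs

Let $\nu_p$ denote the exponent of the prime $p$ in a positive integer. Put $a_p[t]=\nu_p(t+1)\bmod2$, and let $x$ be the first $n\ge18$ symbols of $\operatorname{zip}(a_2,a_3)$.

The sequence $a_p$, its complement and the two constant sequences form a family in which each member is a zip of $p$ members. Unrolling these equations separately for $p=2$ and $p=3$ gives a synchronous program for $x$ of size $O(\log n)$, with arities 2 and 3.

Now take any layered program for $x$, with any arities, and put $D=\sqrt{n/18}$. By (2), no path of modulus at most $n/2$ ends in a sink. Consider the deepest layer whose modulus $d$ is at most $D$, and let $k$ be its arity. Then $kd>D$, and every residue modulo $d$ leads to a vertex of this layer.

For one of $p=2,3$ we can write $d=p^\alpha f$ with $p\nmid f$ and $f\ge\sqrt d$. For $i=1,\dots,f$ put $s_i=2(p^\alpha i-1)+(p-2)$, which is less than $2d$. Whenever $s_i+2d\ell<n$, we have
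$$x[s_i+2d\ell]=(\alpha+\nu_p(i+f\ell))\bmod2.$$

Let $i\ne j$ and $\beta=\nu_p(|i-j|)$. Choose $0\le\ell<p^{\beta+2}<9d$ with $i+f\ell\equiv p^{\beta+1}\pmod{p^{\beta+2}}$. Then $\nu_p(i+f\ell)=\beta+1$ and $\nu_p(j+f\ell)=\beta$. The positions $s_i+2d\ell$ and $s_j+2d\ell$ are below $18d^2\le n$, and they carry different symbols.

By (2), the pairs consisting of $\lfloor s_i/d\rfloor\in\{0,1\}$ and the vertex reached by $s_i\bmod d$ are therefore distinct. So the layer has at least $f/2$ vertices, and the program has size at least
$$\frac{k\sqrt d}2\ \ge\ \frac{\sqrt{kd}}2\ >\ \frac12\left(\frac n{18}\right)^{1/4}.$$

### 7.2 Glossary of Terms

$B$ := the budget of an epoch, which lasts for at most $B$ mistakes and $2^B$ symbols.

$\operatorname{CC}(x)$, $\operatorname{CC}_K(x)$ := the least size of a cover of $x$, with arbitrary or $K$-smooth moduli.

$(d,r,\lambda)$ := the rule with modulus $d$, residue $r$ and lag $\lambda\le d$.

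$E_{u,g}$ := the batch of rules whose class has tag $(u,g)$ at time $u+1$.

PCV := the Periodic Copy Vote.

$\operatorname{sZLC}(x)$ := the least size of a synchronous zipline program describing $x$.

$T$ := the set of mistakes in the current epoch.

Tag $(u,g)$ := the latest mistake in a class, and the smallest distance between two mistakes in it.

$\tau(W)$ := a bound on the number of $K$-smooth divisors of any integer up to $W$.

$V_t(a)$, $\widehat V_t(a)$ := the vote for $a$ in round $t$, and its sampled estimate.

$w_t(e)$ := the weight of the rule $e$ before round $t$.

$Z_{u,g}$ := the total weight of $E_{u,g}$ at time $u+1$.

$\operatorname{ZLC}_K(x)$ := the least size of a zipline program describing $x$ with arities at most $K$.
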